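\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\operatorname{Pr}}
\newcommand{\bino}{\operatorname{Binom}}
\newcommand{\pf}{p^{\flat}}
\newcommand{\ps}{p^{\sharp}}

\begin{document}
\title{Balls and Bins -- Optimal Bounds from the $k$-Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Let $m$ balls fall independently into $n$ bins with distribution $p$.
  For all $m$ and all $n,k\ge2$, we find the largest and the smallest probability that some bin receives at least $k$ balls, given $\|p\|_k$.
  This replaces both bounds of Schulte-Geers and Waggoner by attained ones.
  The same two distributions are extremal for every $m$, and they are also extremal for every hazard rate of the waiting time until a $k$-loaded bin.
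  We further find the extreme probabilities when a second norm $\|p\|_\ell$, of integer order $\ell>k$, is given.
\end{abstract}

\section{Introduction}
Let $\Delta_n$ be the set of probability vectors with $n$ entries.
Balls arrive one at a time and choose their bins independently according to some $p\in\Delta_n$.
We study two random variables:
\begin{itemize}
  \item $B_m$, the number of balls in the fullest bin once $m$ balls have arrived;
  \item $T_k$, the first time at which some bin holds $k$ balls.
\end{itemize}
The events $\{B_m\ge k\}$ and $\{T_k\le m\}$ coincide.
\citet[Theorem 1]{sgw} proved that
\begin{equation}
  \PP[\bino(m,\|p\|_k)\ge k]\;\le\;\PP_p[B_m\ge k]\;\le\;\binom mk\|p\|_k^k. \label{eq:old}
\end{equation}
If $m>k$ and $p$ is not a point mass, neither bound is attained.
The upper bound can even exceed $1$ while the probability is exponentially small in $k$ for every distribution of that norm.

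This paper determines the optimal bounds.
They come from a stronger statement, which controls the chance that the next ball creates the first $k$-loaded bin.

\subsection{Results}
Throughout, $n\ge2$ and $k\ge2$ are integers.
For $a\in[1/n,1]$, define two members of $\Delta_n$:
\begin{align*}
  \text{the \emph{flat} distribution}&\quad (\underbrace{a,\dots,a}_{j},\,1-ja,\,0,\dots,0),\qquad j=\lfloor1/a\rfloor,\\
  \text{the \emph{spiked} distribution}&\quad \Big(a,\,\frac{1-a}{n-1},\dots,\frac{1-a}{n-1}\Big).
\end{align*}
(The entry $1-ja$ is omitted if $j=n$.)
As $a$ grows, each family runs from the uniform distribution to a point mass, and its $k$-norm increases continuously and strictly.
So for each $p\in\Delta_n$ there is exactly one flat $\pf$ and exactly one spiked $\ps$ with
\[ \|\pf\|_k=\|\ps\|_k=\|p\|_k. \]
The \emph{hazard rate} of $T_k$ is $h_p(m)\coloneqq\PP_p[T_k=m\mid T_k\ge m]$, taken to be $1$ if $\PP_p[T_k\ge m]=0$.

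\begin{thm}\label{thm:main}
  Let $n,k\ge2$ and $p\in\Delta_n$. For every $m\ge1$,
  \begin{equation}
    h_{\ps}(m)\;\le\;h_p(m)\;\le\;h_{\pf}(m), \label{eq:hazard}
  \end{equation}
  and consequently
  \begin{equation}
    \PP_{\ps}[B_m\ge k]\;\le\;\PP_p[B_m\ge k]\;\le\;\PP_{\pf}[B_m\ge k]. \label{eq:main}
  \end{equation}
  If $m>k$ and $\PP_p[B_m\ge k]<1$, then equality holds on the left (right) of \eqref{eq:main} only when $p$ is a permutation of $\ps$ (of $\pf$).
\end{thm}
The proof occupies Sections \ref{sec:compare} and \ref{sec:bounds}, and Section \ref{sec:example} gives a numerical example.
Both bounds in \eqref{eq:main} depend only on $m,n,k$ and $\|p\|_k$, and both are attained.
Any further improvement therefore needs more information about $p$.
The next theorem makes optimal use of one more norm.
It is proved in Section \ref{sec:general}, which also treats other single norms, subsets of the bins, and infinitely many bins.

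\begin{thm}\label{thm:two}
  Let $n\ge2$ and $\ell>k\ge2$ be integers and let $p\in\Delta_n$.
  Among the nonincreasing vectors in $\Delta_n$ with the same $k$-norm and the same $\ell$-norm as $p$, there is exactly one of each of the forms
  \[ p^-=(a,\dots,a,b,c,\dots,c),\qquad p^+=(a',b',\dots,b',c',0,\dots,0), \]
  where runs of repeated entries may be empty. For every $m\ge1$,
  \[ \PP_{p^-}[B_m\ge k]\;\le\;\PP_p[B_m\ge k]\;\le\;\PP_{p^+}[B_m\ge k]. \]
\end{thm}

We also give bounds in closed form; the proofs are in Section \ref{sec:cors}. Put
\[ N\coloneqq\|p\|_k^{-k/(k-1)}\in[1,n],\qquad \rho\coloneqq\frac{m\|p\|_k}{k}. \]
The parameter $\rho$ is that of \citet{sgw}.
The number $N$ is the exponential of the R\'enyi entropy of order $k$.
It serves as an effective number of bins and need not be an integer.

\begin{cor}\label{cor:closed}
  For $p\in\Delta_n$ and $m\ge1$, let $\Lambda=\min\{1,\,N\PP[\bino(m,1/N)\ge k]\}$. Then
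  \[ \PP_p[B_m\ge k]\le\Lambda\le\binom mk\|p\|_k^k \qquad\text{and}\qquad \PP_{\pf}[B_m\ge k]\ge\Lambda/2. \]
\end{cor}
Thus $\Lambda$ is always within a factor $2$ of the optimal upper bound.

\begin{cor}\label{cor:tail}
  For $p\in\Delta_n$ and $m\ge1$ with $\rho\le1$,
  \[ \PP_p[B_m\ge k]\;\le\;(e\rho)^k e^{-m/N}\;\le\;N e^{-k(\rho-1-\ln\rho)}. \]
\end{cor}

The hazard rate bounds survive conditioning, so they also give optimal bounds on the time that remains.

\begin{cor}\label{cor:mean}
  For $p\in\Delta_n$ and every $m\ge0$ with $\PP_{\pf}[T_k>m]>0$,
  \[ \E_{\pf}[T_k\mid T_k>m]\;\le\;\E_p[T_k\mid T_k>m]\;\le\;\E_{\ps}[T_k\mid T_k>m]. \]
  In particular, $\E_{\pf}T_k\le\E_pT_k\le\E_{\ps}T_k$.
\end{cor}

\paragraph{Remarks.}
Applying \eqref{eq:old} to $\ps$ and $\pf$ shows that the interval \eqref{eq:main} lies inside the interval \eqref{eq:old}.
Both ends improve strictly whenever $m>k$ and $\|p\|_k<1$; see Section \ref{sec:bounds}.

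The upper tail bound of \citet[Corollary 1]{sgw} is $(e\rho)^k$, which is informative only for $\rho<1/e$.
Corollary \ref{cor:tail} gains the factor $e^{-m/N}$.
For $\rho>1$ they show $\PP_p[B_m<k]\le e^{-k(\rho-1-\ln\rho)}$.
Combining this with Corollary \ref{cor:tail}, we get $T_k\|p\|_k/k\to1$ in probability whenever $k\to\infty$ and $\ln N=o(k)$.

The hazard rate order in \eqref{eq:hazard} cannot be strengthened to the likelihood ratio order.
The smallest value of $T_k$ is $k$, and it has probability $\|p\|_k^k$ under all three distributions.
A monotone likelihood ratio would thus force the laws of $T_k$ to be equal.

\subsection{Related work}
The closest earlier results are \eqref{eq:old} and the work of \citet{wiener} on $k=2$.
For $k=2$ the probability of no collision is $m!$ times an elementary symmetric polynomial in $p$, and Wiener obtained tight bounds in terms of $\|p\|_2$ by way of extremal distributions.
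We claim no novelty for the case $k=2$ of \eqref{eq:main}.
\citet{sgw} mention the search for extremal distributions as a possible approach to the general problem, but do not carry it out.
\citet{holst} proved that $\PP_p[B_m\ge k]$ is Schur-convex in $p$.
That does not settle the question, since two distributions with equal $k$-norm are comparable under majorization only if they are permutations of each other.

Asymptotic results are due to \citet{klamkin} and \citet{raab} for uniform $p$, and to \citet{camarri} for general $p$.
Multicollisions of non-uniform hash functions are studied by \citet{ramanna} and \citet{sg}.
For uniform $p$, the first bound of Corollary \ref{cor:closed} is the usual union bound over bins; \citet[Appendix C]{petkus} discusses the gain from counting bins instead of $k$-sets of balls in that case.
\citet{skorski} recently proved a Bernstein-type inequality for the number of $k$-way collisions, with constants independent of $k$.
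It also depends on $p$ only through $\|p\|_k$, but it does not identify extreme probabilities.

Several of our tools are borrowed.
The flat and spiked families are known to be extremal for one R\'enyi entropy given another \citep{harremoes,sakai}.
Moving three coordinates while fixing two power sums is the equal variable method \citep{cirtoaje}.
Comparison by counting sign changes goes back to \citet{karlinnovikoff}, and Facts \ref{fact:conv} and \ref{fact:signs} are classical total positivity \citep{karlin}.
The new steps are Lemmas \ref{lem:two}--\ref{lem:move} and the expansion \eqref{eq:four}, which show that such moves act monotonically on the waiting time for every $k$.

\section{A comparison principle}\label{sec:compare}
Say that a vector has \emph{pattern $(+,-,+)$} if its indices split into three consecutive blocks, possibly empty, on which its entries are $\ge0$, $\le0$ and $\ge0$ respectively.
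Both halves of Theorem \ref{thm:main} will follow from one statement.

\begin{prop}\label{prop:compare}
  Let $p,p'\in\Delta_n$ be nonincreasing, and suppose that $p'-p$ has pattern $(+,-,+)$.
  Then $h_p(m)\ge h_{p'}(m)$ for all $m\ge1$ if and only if $\|p\|_k\ge\|p'\|_k$.
\end{prop}

We will deform $p$ into $p'$ by moving two or three coordinates at a time, in such a way that no hazard rate ever increases.

Write $r=k-1$. Let $\kappa_j=1/j!$ for $0\le j\le r$, and $\kappa_j=0$ for all other integers $j$.
This sequence is log-concave without internal zeros, so
\begin{equation}
  \kappa_i\kappa_j\le\kappa_{i'}\kappa_{j'}\qquad\text{whenever } i',j'\in[i,j]\text{ and }i'+j'=i+j. \label{eq:lc}
\end{equation}
For a polynomial $F$ in $t$, let $F_m$ be its coefficient of $t^m$. Define
\[ q_x(t)=\sum_j\kappa_j(xt)^j,\qquad Q_p(t)=\prod_i q_{p_i}(t). \]
Summing multinomial probabilities gives
\begin{equation}
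  m!\,(Q_p)_m=\PP_p[B_m<k]=\prod_{j=1}^m\big(1-h_p(j)\big), \label{eq:gf}
\end{equation}
and differentiation gives
\begin{equation}
  \partial_xq_x=t\,q_x-\kappa_rt^kx^r. \label{eq:deriv}
\end{equation}
We use the standard fact that the generalized Vandermonde determinant
\[ A(a_1,\dots,a_d)\coloneqq\det\big(x_i^{a_j}\big)_{i,j=1}^d \]
is positive when $x_1>\dots>x_d>0$ and $a_1>\dots>a_d$.

For $F,G$ with nonnegative coefficients, write $F\preceq G$ if $F_iG_j\ge F_jG_i$ for all $i<j$.

\begin{fact}\label{fact:conv}
  If $F\preceq G$ and $x\ge0$, then $Fq_x\preceq Gq_x$.
  If $Q_p\preceq Q_{p'}$, then $h_p(m)\ge h_{p'}(m)$ for all $m\ge1$.
\end{fact}
\begin{proof}
  Let $H=q_x$, whose coefficients also satisfy \eqref{eq:lc}. For $i<j$, the Cauchy--Binet formula gives
  \[ (FH)_i(GH)_j-(FH)_j(GH)_i=\sum_{a<b}(F_aG_b-F_bG_a)(H_{i-a}H_{j-b}-H_{i-b}H_{j-a})\ge0. \]
  For the second claim we may assume $(Q_p)_{m-1}>0$, as otherwise $h_p(m)=1$.
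  Both constant terms are $1$, so taking $i=0$ shows $(Q_{p'})_{m-1}>0$.
  Now take $(i,j)=(m-1,m)$ and use $1-h_p(m)=m(Q_p)_m/(Q_p)_{m-1}$.
\end{proof}

\begin{lemma}\label{lem:two}
  Let $y>z>0$ and $L=y^rq_z-z^rq_y$.
  Then $L$ has degree $r-1$ and positive coefficients, and $q_yq_z\preceq t^kL$.
\end{lemma}
\begin{proof}
  The first claim follows from $L_j=\kappa_j(y^rz^j-z^ry^j)$.
  Both $q_yq_z$ and $t^kL$ have degree $2r$, and $t^kL$ has no terms below degree $k$.
  So it suffices to show that $(q_yq_z)_m/(t^kL)_m$ is nonincreasing for $k\le m\le2r$.
  In this range,
  \[ (q_yq_z)_m=\sum_{j=m-r}^r\frac{z^jy^{m-j}}{j!\,(m-j)!},\qquad
     (t^kL)_m=\frac{y-z}{yz\,(m-k)!}\sum_{j=m-r}^rz^jy^{m-j}. \]
  Let $J_m$ take the values $j\in\{m-r,\dots,r\}$ with probabilities proportional to $(z/y)^j$. Then
  \[ \frac{(q_yq_z)_m}{(t^kL)_m}=\frac{yz}{y-z}\,\E W_m,\qquad W_m\coloneqq\frac{(m-k)!}{J_m!\,(m-J_m)!}. \]
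  Let $m<2r$. The law of $J_{m+1}$ is that of $J_m$ given $J_m>m-r$, and the law of $J_{m+1}-1$ is that of $J_m$ given $J_m<r$.
  Hence the quantile coupling has $J_m\le J_{m+1}\le J_m+1$. Under this coupling $W_{m+1}/W_m$ equals
  \[ \frac{m-r}{m-J_m+1}\qquad\text{or}\qquad\frac{m-r}{J_m+1}. \]
  Both are less than $1$, because $m-r\le J_m\le r$.
\end{proof}

\begin{lemma}\label{lem:three}
  Let $x>y>z>0$, and put $U=q_x(y^rq_z-z^rq_y)$ and $V=q_z(x^rq_y-y^rq_x)$.
  Then $V_s/U_s$ is nonincreasing for $0\le s\le2r-1$.
\end{lemma}
\begin{proof}
  These $U_s$ are positive by Lemma \ref{lem:two}.
  Let $X=x^rq_yq_z$, $Y=y^rq_xq_z$ and $Z=z^rq_xq_y$, so that $V=X-Y$ and $U=Y-Z$. We must show that
  \[ D\coloneqq V_sU_{s+1}-V_{s+1}U_s=\det\begin{pmatrix}X_s&X_{s+1}&1\\Y_s&Y_{s+1}&1\\Z_s&Z_{s+1}&1\end{pmatrix} \]
  is nonnegative. Put $f(u)=\kappa_u\kappa_{s+1-u}$ and $g(u)=\kappa_u\kappa_{s-u}$. Then
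  \[ X_sY_{s+1}=(xyz)^r\sum_{a+b+d=2s+1-r}f(a)g(b)\,x^ay^bz^d, \]
  where $a,b,d$ range over all integers.
  The determinant $D$ is the alternating sum of this expression over the six permutations of $(x,y,z)$.
  Collecting terms with the same set of exponents,
  \[ D=(xyz)^r\sum_{\substack{a>b>d\\a+b+d=2s+1-r}}\delta(a,b,d)\,A(a,b,d),\qquad
     \delta(a,b,d)=\det\begin{pmatrix}f(a)&g(a)&1\\f(b)&g(b)&1\\f(d)&g(d)&1\end{pmatrix}, \]
  with $A$ evaluated at $(x,y,z)$. It remains to check that $\delta\ge0$ in each term.

  \emph{Case $f(d)=0$.}
  If $g(d)>0$, then $s-d=r$, so $a+b=s+1$ and $f(a)=f(b)$.
  Thus $g(d)(f(a)-f(b))=0$ whether or not $g(d)$ vanishes. By \eqref{eq:lc},
  \[ \delta=f(a)g(b)-f(b)g(a)=\kappa_a\kappa_b\,(\kappa_{s+1-a}\kappa_{s-b}-\kappa_{s-a}\kappa_{s+1-b})\ge0. \]

  \emph{Case $f(d)>0$.}
  Now $d\ge0$ and $s+1-d\le r$. The latter gives $a+b\le s$, so $d<b<a<s+1-d$.
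  For integers $u\in[d,s+1-d]$ we have $1/f(u)=u!\,(s+1-u)!$ and $g(u)=(s+1-u)f(u)$. Therefore
  \[ \delta=f(a)f(b)f(d)\left(\frac{b-d}{f(a)}-\frac{a-d}{f(b)}+\frac{a-b}{f(d)}\right). \]
  This is nonnegative because the sequence $u!\,(s+1-u)!$ is log-convex, hence convex.
\end{proof}

We now define the two moves; a dot denotes a derivative with respect to the time parameter of the move.
A \emph{two-bin move} changes two coordinates with velocity $(\dot y,\dot z)=(-1,1)$.
A \emph{three-bin move} changes three coordinates with velocity
\[ (\dot x,\dot y,\dot z)=(\alpha,-1,\beta),\qquad \alpha=\frac{y^r-z^r}{x^r-z^r},\qquad\beta=\frac{x^r-y^r}{x^r-z^r}. \]
Each move runs for a compact time interval, and in the interior of that interval we require $y>z>0$, respectively $x>y>z>0$.
Since $\alpha+\beta=1$ and $\alpha x^r+\beta z^r=y^r$, a three-bin move preserves both the total mass and the $k$-norm.

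\begin{lemma}\label{lem:move}
  If a move of either kind takes $u\in\Delta_n$ to $\tilde u$, then $Q_u\preceq Q_{\tilde u}$. Hence $h_u(m)\ge h_{\tilde u}(m)$ for all $m$.
\end{lemma}
\begin{proof}
  Let $P$ be $q_yq_z$ or $q_xq_yq_z$, according to the kind of move.
  We claim that at interior times $\dot P_m/P_m$ is nondecreasing in $m$ for $0\le m\le\deg P$.
  For a two-bin move, \eqref{eq:deriv} gives $\dot P=\kappa_rt^kL$, and the claim is Lemma \ref{lem:two}.

  For a three-bin move, \eqref{eq:deriv} gives $\dot P=\kappa_rt^k(\beta U-\alpha V)$. So $\dot P_m=0$ for $m<k$, and
  \[ \frac{\dot P_m}{P_m}=\kappa_r\cdot\frac{U_{m-k}}{P_m}\cdot\Big(\beta-\alpha\frac{V_{m-k}}{U_{m-k}}\Big)\qquad(k\le m\le3r). \]
  Lemma \ref{lem:two} and Fact \ref{fact:conv} give $P\preceq t^kU$, so the middle factor is positive and nondecreasing in $m$.
  The last factor is zero at $m=k$, because $V_0/U_0=\beta/\alpha$, and it is nondecreasing by Lemma \ref{lem:three}.
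  This proves the claim.

  By the claim, $P_j/P_i$ is nondecreasing in time whenever $i<j\le\deg P$.
  So the value of $P$ at an earlier time is $\preceq$ its value at a later time, and by continuity this includes the two endpoints.
  Multiply by the factors of the unmoved coordinates and apply Fact \ref{fact:conv}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compare}]
  The condition is necessary because $h_p(k)=\|p\|_k^k$.
  For the converse, assume $p\ne p'$ and $\|p\|_k\ge\|p'\|_k$. Let
  \[ \lambda=\min\{p'_i:p'_i<p_i\},\qquad\mu=\max\{p_i:p'_i<p_i\}. \]
  Call $u\in\Delta_n$, not necessarily sorted, \emph{admissible} if $\|u\|_k\ge\|p'\|_k$ and each index $i$ with $u_i\ne p'_i$ is of one of three types:
  \[ \text{high: }\mu\le u_i<p'_i,\qquad\text{middle: }\lambda\le p'_i<u_i\le\mu,\qquad\text{low: }u_i<p'_i\le\lambda. \]
  The vector $p$ is admissible. Indeed, since $p$ and $p'$ are sorted, indices in the first block have $p_i\ge\mu$ and indices in the third block have $p'_i\le\lambda$.
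  We prove $h_u\ge h_{p'}$ for all admissible $u$, by induction on the number of indices with $u_i\ne p'_i$.

  Let $u\ne p'$ be admissible. There is a middle index, since both vectors have sum $1$.
  There is also a low index.
  Otherwise $(p'_i)^k-u_i^k>k\mu^r(p'_i-u_i)$ whenever $u_i\ne p'_i$, and summing would give $\|p'\|_k>\|u\|_k$.
  Choose a middle coordinate $y$ and a low coordinate $z$.

  If there is no high index, run the two-bin move until $y$ or $z$ reaches its value in $p'$.
  Until then $y>\lambda>z$.
  The resulting $\tilde u$ has no high index, so $(p'_i)^k-\tilde u_i^k\le k\lambda^r(p'_i-\tilde u_i)$ for all $i$.
  Summing shows that $\tilde u$ is admissible.

  If there is a high coordinate $x$, run the three-bin move until one of $x,y,z$ reaches its value in $p'$.
  At the start $x\ge y>z\ge0$, so the velocity field is smooth there and $\alpha>0$.
  Immediately afterwards $x>y$, and hence $\beta>0$.
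  From then on $x$ and $z$ increase as long as $y>z$, and $y>\lambda>z$ holds until the move stops.
  It stops in finite time because $\dot y=-1$.
  The $k$-norm is unchanged, so the resulting $\tilde u$ is again admissible.

  In both cases $\tilde u$ agrees with $p'$ in more coordinates than $u$ does, and $h_u\ge h_{\tilde u}$ by Lemma \ref{lem:move}.
\end{proof}

\section{Upper and lower bounds}\label{sec:bounds}
For the equality cases we need Laguerre's form of Descartes' rule of signs.
Zero entries are ignored when counting sign changes.

\begin{fact}\label{fact:signs}
  Let $u\ne u'$ be nonincreasing nonnegative vectors of the same length, and let $M(s)=\sum_i\big((u'_i)^s-u_i^s\big)$.
  The number of zeros of $M$ in $(0,\infty)$, with multiplicity, is at most the number of sign changes of $u'-u$.
  For large $s$, the sign of $M(s)$ is that of the first nonzero entry of $u'-u$.
\end{fact}
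\begin{proof}
  We have $M(s)/s=\int_0^\infty w^{s-1}\Phi(w)\,dw$, where $\Phi(w)=\sum_i(\mathbf 1[w<u'_i]-\mathbf 1[w<u_i])$.
  The $i$th term of $\Phi$ is supported between $u_i$ and $u'_i$ and has the sign of $u'_i-u_i$.
  If terms $i<j$ have opposite signs, the $j$th interval lies to the left of the $i$th.
  So $\Phi$ has as many sign changes as $u'-u$.
  If there are none, the integral has no zeros.
  If there is one at $w_0$, multiply the integral by $w_0^{-s}$ and differentiate in $s$.
  Up to a positive factor, this replaces $\Phi(w)$ by $\Phi(w)\ln(w/w_0)$, which has one sign change fewer.
  Rolle's theorem and induction give the first claim.
  For the second, cancel the common initial entries; the largest remaining entry dominates.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
  Sort $p$ in nonincreasing order.

  \emph{Upper bound.}
  Let $\pf$ have $j$ entries equal to its maximum.
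  The vector $p-\pf$ is nonincreasing on the indices $1,\dots,j$ and nonnegative from index $j+2$ on.
  Whatever its sign at $j+1$, it has pattern $(+,-,+)$.
  Proposition \ref{prop:compare} gives $h_{\pf}\ge h_p$.

  \emph{Lower bound.}
  The vector $\ps-p$ is nondecreasing on the indices $2,\dots,n$.
  Whatever its sign at $1$, it has pattern $(+,-,+)$.
  Proposition \ref{prop:compare} gives $h_p\ge h_{\ps}$.
  This proves \eqref{eq:hazard}, and \eqref{eq:main} follows from \eqref{eq:gf}.

  \emph{Equality.}
  Let $(u,u')$ be $(\pf,p)$ or $(p,\ps)$, and suppose $u\ne u'$.
  In Fact \ref{fact:signs}, $M$ vanishes at $1$ and $k$.
  So $u'-u$ has two sign changes, its first nonzero entry is positive, and $M$ has no other positive zeros.
  Hence $M(k+1)>0$. Since
  \[ h_u(k+1)=\frac{k\big(\|u\|_k^k-\|u\|_{k+1}^{k+1}\big)}{1-\|u\|_k^k}, \]
  we get $h_u(k+1)>h_{u'}(k+1)$.
  By \eqref{eq:gf}, $\PP_u[B_m<k]<\PP_{u'}[B_m<k]$ for every $m>k$ for which the right side is positive.
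  For both pairs, the right side is at least $\PP_p[B_m<k]$, which is positive by assumption.
\end{proof}

\paragraph{Remark.}
Let $m>k$ and $\|p\|_k<1$. Then both inequalities in \eqref{eq:old} are strict.
The right side is the expected number of $k$-way collisions, and with positive probability there is more than one.
The left side is less than $1$, so we may assume $\PP_p[B_m\ge k]<1$.
Append an empty bin to $p$. The result is not spiked in $\Delta_{n+1}$, so by Theorem \ref{thm:main} some distribution of the same norm has a strictly smaller probability, and \eqref{eq:old} applies to that one too.
Applying this to $\pf$ and $\ps$ shows that \eqref{eq:main} is strictly better than \eqref{eq:old} at both ends.

\section{Illustration}\label{sec:example}
Take $k=3$, $n=4$ and $\|p\|_3^3=1/9$.
Then $\pf=(\frac13,\frac13,\frac13,0)$, and $\ps$ has largest entry $(\sqrt{105}-3)/16$.
Formula \eqref{eq:gf} gives the following bounds on $\PP_p[B_m\ge3]$, rounded to three places.
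\begin{center}
\begin{tabular}{c|cccc}
  $m$ & lower, \eqref{eq:old} & lower, \eqref{eq:main} & upper, \eqref{eq:main} & upper, \eqref{eq:old}\\\hline
  4 & 0.284 & 0.308 & 0.333 & 0.444\\
  5 & 0.464 & 0.548 & 0.630 & 1.111\\
  6 & 0.619 & 0.764 & 0.877 & 2.222\\
  7 & 0.741 & 0.911 & 1.000 & 3.889
\end{tabular}
\end{center}
The best bounds on the mean in \citet{sgw} are $(k!)^{1/k}\,\Gamma(1+1/k)\le\|p\|_k\,\E_pT_k\le k$.
Here they place $\E_pT_3$ between about $3.38$ and $6.24$.
By Corollary \ref{cor:mean}, its extreme values are about $5.05$ and $5.38$.

\section{Proofs of Corollaries}\label{sec:cors}
\begin{proof}[Proof of Corollary \ref{cor:closed}]
  Let $g(x)=\PP[\bino(m,x)\ge k]$, and note that $N^{-r}=\|p\|_k^k$.
  From $g(x)\le\binom mkx^k$ we get $\Lambda\le\binom mk\|p\|_k^k$.

  If $m\le k$, then $\PP_p[B_m\ge k]=\Lambda$. Let $m>k$. With $C=k\binom mk$,
  \[ g'(x)=Cx^r(1-x)^{m-k},\qquad g''(x)=Cx^{r-1}\chi(x),\qquad\chi(x)\coloneqq(1-x)^{m-k-1}\big(r-(m-1)x\big). \]
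  Define $\psi$ on $[0,1]$ by $\psi(x^r)=g(x)/x$ and $\psi(0)=0$. Then
  \[ \psi'(x^r)=\frac{xg'(x)-g(x)}{rx^k}=\frac C{rx^k}\int_0^xy^r\chi(y)\,dy=\frac Cr\int_0^1w^r\chi(xw)\,dw. \]
  On $[0,r/(m-1)]$ the function $\chi$ is nonnegative and decreasing, so the last expression is positive and decreasing.
  Beyond that point $\chi\le0$, and the integral over $[0,x]$ decreases.
  So $\psi'$ keeps decreasing while it is positive, and stays nonpositive once it is not.
  Thus for some $u_0\in(0,1]$, the function $\psi$ is concave and increasing on $[0,u_0]$ and nonincreasing on $[u_0,1]$.

  If $N^{-r}\ge u_0$, then $Ng(1/N)=\psi(N^{-r})\ge\psi(1)=1$ and $\Lambda=1$.
  Otherwise, apply Jensen's inequality to the concave function $\psi(\min\{u,u_0\})$, which dominates $\psi(u)$:
  \[ \PP_p[B_m\ge k]\le\sum_ig(p_i)=\sum_ip_i\,\psi(p_i^r)\le\psi\Big(\sum_ip_i^k\Big)=Ng(1/N). \]

  Finally, let $\pf$ have $j$ entries equal to its maximum $a$.
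  Then $a\ge1/N$, since $N^{-r}=\|\pf\|_k^k\le a^r$. Also $N\le j+1$, since $\pf$ has at most $j+1$ nonzero entries.
  The inequality of \citet{mallows} states that multinomial counts $X_i$ satisfy $\PP[X_i\le t_i\text{ for all }i]\le\prod_i\PP[X_i\le t_i]$.
  With $\gamma=\min\{g(1/N),1/(j+1)\}$, this inequality and concavity in $\gamma$ give
  \[ \PP_{\pf}[B_m\ge k]\ge1-(1-\gamma)^j\ge(j+1)\gamma\left(1-\Big(\frac j{j+1}\Big)^j\right)\ge\frac{(j+1)\gamma}2\ge\frac\Lambda2. \qedhere \]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tail}]
  Let $\nu=m/N$. Since $1/N\le\|p\|_k$, we have $\nu\le\rho k\le k$.
  Corollary \ref{cor:closed} and the Chernoff bound give
  \[ \PP_p[B_m\ge k]\le Ne^{-\nu}(e\nu/k)^k=(e\rho)^ke^{-m/N}. \]
  The function $e^{-\nu}\nu^k$ increases on $[0,k]$, so replacing $\nu$ by $\rho k$ in the middle expression gives the second bound.
\end{proof}

\subsection{The Expected Waiting Time}
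\begin{proof}[Proof of Corollary \ref{cor:mean}]
  By \eqref{eq:main}, the event $\{T_k>m\}$ has positive probability under all three distributions. We have
  \[ \E_p[T_k\mid T_k>m]=m+\sum_{j\ge m}\ \prod_{i=m+1}^j\big(1-h_p(i)\big), \]
  and \eqref{eq:hazard} applies to each factor.
\end{proof}
The bounds on the mean can be evaluated from the known formula $\E_pT_k=\int_0^\infty Q_p(t)e^{-t}\,dt$ \citep{holst}, which follows by summing \eqref{eq:gf} over $m$.

\section{Generalizations}\label{sec:general}

\paragraph{(1) Two norms.}
To keep a second norm fixed, we move four coordinates at a time.

\begin{proof}[Proof of Theorem \ref{thm:two}]
  \emph{The move.}
  For $x_1>x_2>x_3>x_4>0$, define $v\in\mathbb R^4$ by
  \[ \langle v,w\rangle=\det(w,\,x^{\ell-1},\,x^r,\,1)\qquad\text{for all }w\in\mathbb R^4. \]
  Here the arguments of $\det$ are columns, and functions of $x$ are taken entrywise.
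  The cofactors are signed generalized Vandermonde determinants, so the entries of $v$ have strict signs $+,-,+,-$.
  Moving along $v$ preserves the power sums of orders $1$, $k$ and $\ell$.
  Let $Q_x=\prod_iq_{x_i}$, let $q$ be the column $(q_{x_i})_i$, and put $j=\ell-k$. By \eqref{eq:deriv},
  \begin{align}
    \partial_vQ_x&=-\kappa_rt^k\,Q_x\det(x^r/q,\,x^{r+j},\,x^r,\,1)
      =-\kappa_rt^k\det(x^{r+j}q,\,x^rq,\,x^r,\,q)\nonumber\\
    &=-\kappa_rt^k\sum_{a>b>0}\ \sum_{d=0}^{r-1}(\kappa_{a-j}\kappa_b-\kappa_{b-j}\kappa_a)\,\kappa_d\,t^{a+b+d-j}A(r+a,r+b,r,d). \label{eq:four}
  \end{align}
  By \eqref{eq:lc}, every term of the double sum has a nonnegative coefficient.
  So every coefficient of $Q_x$ is nonincreasing along $v$.

  \emph{Ties.}
  Write $F\le G$ for coefficientwise inequality.
  We claim that in each of the following cases there is a nonincreasing $x'\in[0,\infty)^4$, with the same power sums of orders $1,k,\ell$ as $x$, having the stated properties.
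  \begin{itemize}
    \item[(a)] If $x_1\ge x_2>x_3\ge x_4>0$: \ $Q_{x'}\le Q_x$ and $\|x'\|_{\ell+1}>\|x\|_{\ell+1}$.
    \item[(b)] If $x_1>x_2\ge x_3>x_4\ge0$: \ $Q_{x'}\ge Q_x$ and $\|x'\|_{\ell+1}<\|x\|_{\ell+1}$.
  \end{itemize}
  For (a), let $\varepsilon=\frac13\min\{x_2-x_3,x_4\}$.
  Start at a positive, strictly decreasing point near $x$ and follow $v/\|v\|_1$ for time $\varepsilon$.
  The first and third gaps grow, while the second gap and the last coordinate lose at most $\varepsilon$, so the flow exists throughout.
  Each coordinate moves monotonically, so the endpoint is at distance exactly $\varepsilon$ from the start in the $1$-norm.
  Let the starting point tend to $x$, and let $x'$ be a limit point of the endpoints.
  Then $x'\ne x$, the three power sums agree, $Q_{x'}\le Q_x$, and $x'_1\ge x_1$.
  In Fact \ref{fact:signs}, the zeros $1,k,\ell$ force three sign changes.
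  So $x'_1>x_1$, there is no further positive zero, and $M(\ell+1)>0$.
  For (b), argue in the same way with $-v$ and $\varepsilon=\frac13\min\{x_1-x_2,x_3-x_4\}$.

  \emph{Existence and the bounds.}
  Let $K$ be the compact set of nonincreasing vectors in $\Delta_n$ with the same $k$-norm and $\ell$-norm as $p$.
  Let $p^+$ maximize the $(\ell+1)$-norm on the nonempty compact set $\{u\in K:Q_u\le Q_p\}$, and let $i$ be the size of its support.
  If $i\ge4$ and $p^+_2>p^+_{i-1}$, then applying (a) to the coordinates $1,2,i-1,i$ and sorting contradicts maximality.
  So $p^+$ has the required form.
  Likewise, let $p^-$ minimize the $(\ell+1)$-norm on $\{u\in K:Q_u\ge Q_p\}$.
  By (b), at most one coordinate of $p^-$ lies strictly between its largest and its smallest, which is the required form.
  The bounds follow from \eqref{eq:gf}.

  \emph{Uniqueness.}
  By Fact \ref{fact:signs}, the difference of two distinct members of $K$ has at least three sign changes.
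  Let $u,u'\in K$ have the same one of the two forms.
  Let $i\le i'$ be the respective positions of the single entry $b$ (first form) or $c'$ (second form).
  If $i=i'$, then $u-u'$ consists of at most three constant blocks, possibly followed by zeros.
  If $i<i'$ and the form is the first, then $u-u'$ is nonincreasing up to index $i$ and nondecreasing from index $i+1$ on.
  If $i<i'$ and the form is the second, then $u-u'$ is nonincreasing on $2,\dots,i$ and nonpositive afterwards.
  In each case there are at most two sign changes, so $u=u'$.
\end{proof}

\paragraph{(2) A single norm of another order.}
Let $s>1$ be real, and define $\pf$ and $\ps$ by matching $\|p\|_s$ instead of $\|p\|_k$.
If $s>k$, then \eqref{eq:hazard} and \eqref{eq:main} remain true.
If $s<k$ and no permutation of $p$ is flat or spiked, then both inequalities in \eqref{eq:main} fail at $m=k$.
\begin{proof}
  Sort $p$, and let $(u,u')$ be $(\pf,p)$ or $(p,\ps)$, with $u\ne u'$. As before, $u'-u$ has pattern $(+,-,+)$.
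  By Fact \ref{fact:signs}, the zeros of $M$ at $1$ and $s$ are simple, and $M$ is negative on $(1,s)$ and positive on $(s,\infty)$.
  If $s>k$, then $\|u'\|_k<\|u\|_k$ and Proposition \ref{prop:compare} applies.
  If $s<k$, then $\PP_{u'}[B_k\ge k]=\|u'\|_k^k>\|u\|_k^k=\PP_u[B_k\ge k]$.
\end{proof}

\paragraph{(3) Subsets of the bins, and infinitely many bins.}
\citet{sgw} extend \eqref{eq:old} to these two settings, and Theorem \ref{thm:main} extends as follows.
If loads are counted only in $n$ bins of total probability $\sigma\in(0,1]$, then \eqref{eq:hazard} and \eqref{eq:main} hold with the flat and spiked families scaled to total mass $\sigma$, and with the $k$-norm taken over those bins.
If $p$ has countably infinite support, the upper bounds hold with the finitely supported flat distribution of the same $k$-norm.
The lower bounds then hold with $T_k$ under $\ps$ replaced by the time of the $k$th success in independent trials with success probability $\|p\|_k$.
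\begin{proof}
  In the first setting, \eqref{eq:gf} holds with $e^{(1-\sigma)t}Q_p(t)$ in place of $Q_p(t)$.
  The coefficients of the extra factor satisfy \eqref{eq:lc}, so multiplying by it preserves $\preceq$.
  The rest of the proof is unchanged.

  In the second setting, merge the bins $n,n+1,\dots$ into one and let $n\to\infty$.
  The merged distributions converge to $p$ in total variation, and the corresponding flat distributions converge to $\pf$.
  The small entries of the corresponding spiked distributions have $k$th powers summing to at most $(n-1)^{1-k}$.
  So their chance of producing a $k$-loaded bin by a fixed time tends to zero, and the large entry tends to $\|p\|_k$.
  Thus all three laws of $T_k$ converge. The coefficient inequalities defining $\preceq$, which follow from \eqref{eq:hazard} and \eqref{eq:gf}, pass to the limit, and Fact \ref{fact:conv} finishes the proof.
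\end{proof}

\end{document}
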